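# From Local Tests to a Sharp Certification Radius for Noisy Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal fit can be easy to find while its optimality can be proved only within a limited distance. We determine that distance for noisy parity fitting at logarithmic mean degree. With $k\ge3$ blocks of $n$ signs and error probability $q$, a deterministic polynomial-time test certifies, with high probability, that no change of at most $(r_*-o(1))n$ signs improves an optimizer. Here
$$r_*=\frac{k}{k-1}\cdot\frac{1-2q}{1-q-q/k'},$$
and $k'$ is the largest odd integer not exceeding $k$. Any larger coefficient requires sum-of-squares degree $\Omega(n/(\log^2n\log\log n))$. At higher degrees the radius grows in discrete steps, which we characterize for all but finitely many $q$. Under the sparse LPN assumption, the formula is sharp for all polynomial-time certifiers at an infinite sequence of radii, even when the source is supplied. For triples, radius $3n/4$ can be certified when $q<3/8$ and cannot when $q>3/8$.

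## 1. Introduction

Finding the best fit to a record and proving that it is best are separate tasks. Soltanalian (2026) solves the first for noisy products of signs: a sublinear number of further readings of the source yields the exact empirical optimum in nearly linear time. For the second task, that paper leaves a wide gap. Its deterministic test provably excludes improving changes of $o(\log n)$ signs, and a refinement reaches 24 to 32 signs on stored examples. At the other extreme, it shows for triples that low-degree sum-of-squares (SOS) proofs cannot exclude all changes. We ask where, between these extremes, certification stops.

Take products of three signs. A product changes when one or three of its signs are flipped. An eigenvalue controls how often two flipped signs share a product, but it does not say how these pairs are packed. A competitor does best if its pairs occur alone in products that the candidate fits, where they cancel. In products that the candidate misses, it does best if they occur inside fully flipped triples, where they gain.

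Below an explicit linear radius, even this packing loses. Above that radius it wins. A random record contains no such competitor, yet SOS proofs of nearly linear degree cannot exclude one. For suitable parameters, a real competitor can also be hidden in a record that is computationally indistinguishable from a random one, under a standard assumption.

The positive statements must be exact. At low density the source is suboptimal, and there are $\exp(n^{\Omega(1)})$ tied optima (Soltanalian, 2026, Theorem 2). A certificate has to accommodate all these ties while excluding a gain of two score units.

## 2. The fixed objective and the two kinds of certificate

Fix $k\ge3$, $c>0$ and $q\in(0,1/2)$, and put $\mu=1-2q$. The coordinate set $V$ has $k$ blocks of size $n$. An address $e\in[n]^k$ contains one coordinate from each block, and $T_e(x)=\prod_{v\in e}x_v$. The mask $H$ is a uniform set of $m=\lceil cn\log n\rceil$ addresses, and $d=m/n$. For a uniform source $X\in\{\pm1\}^V$, the labels are $Y_e=\eta_eT_e(X)$, with independent errors $\Pr(\eta_e=-1)=q$. An *optimizer* maximizes $F(x)=\sum_{e\in H}Y_eT_e(x)$.

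For a candidate $x$, put $\eta_e(x)=Y_eT_e(x)$. Flipping the coordinates indicated by $s\in\{0,1\}^V$ lowers the score by $2J_x(s)$, where
$$J_x(s)=\sum_{e\in H}\eta_e(x)\operatorname{odd}(s_e)$$
and $\operatorname{odd}$ indicates odd weight. To certify radius $rn$ is to prove $J_x(s)\ge0$ whenever $|s|\le rn$. Throughout, $|\cdot|$ applied to a vector is the sum of its entries.

Let $\bar s_i$ be the fraction flipped in block $i$. Reversing two whole blocks preserves every product. A smallest improving set of size at most $rn$ therefore has $\bar s$ in
$$\Delta_r=\{\sigma\in\mathbb R_{\ge0}^k:\ |\sigma|\le r,\ \ \sigma_i+\sigma_j\le1\text{ for }i\ne j\}.$$
Radius $kn/2$ is global optimality. Write $\Delta=\Delta_{k/2}$.

**Algebraic certificates.** For a given $r$, write $f\succeq_\ell0$ if $f$ equals, on $\{0,1\}^V$, a sum of terms $\Pi p^2$ with $\deg\Pi+2\deg p\le\ell$. Each $\Pi$ is a product, possibly empty, of the constraints $r-|\bar s|$ and $1-\bar s_i-\bar s_j$. An *SOS certificate of degree $\ell$* for radius $rn$ is a representation $J_x\succeq_\ell0$. Its coefficients are arbitrary, so they may depend on any readings.

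**Arbitrary certifiers.** A *certifier for radius $R$* is a randomized algorithm that receives $(H,Y,X)$ and either returns an assignment or abstains. On the random model, for large $n$, it must return an optimizer with probability at least $2/3$. On every input, it may return an assignment improvable by at most $R$ flips with probability at most $1/3$. Since it receives $X$, it can simulate any number of readings.

## 3. How far can an optimum be certified?

Put
$$\bar\omega=1-q-q/k',\qquad \kappa=(1-1/k)\bar\omega,\qquad r_*=\mu/\kappa .$$

**Theorem 1 (Sharp certification radius).**

1. *There is $\hat r=r_*-O(d^{-1/4})$ such that, with probability $1-o(1)$, every optimizer has an SOS certificate of constant degree for radius $\hat rn$. For rational $q$, every optimizer also passes a deterministic polynomial-time test that uses only $(H,Y,x)$ and is sound at this radius on every input.*
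2. *For every fixed $r>r_*$ there are $\gamma,c_1>0$ such that, with probability $1-o(1)$, no optimizer $x$ satisfies $J_x+\gamma m\succeq_\ell0$ at radius $rn$ with $\ell\le c_1n/(d^2\log d)$.*

For triples with $q=.17$, the threshold is about $1.28n$, against a largest possible distance of $1.5n$. The coefficient does not depend on the density $c$. This contrasts with the radius in Soltanalian (2026, Theorem 4), which depends on $c$ and not on $k$. That radius says how far one must search if the sampling law is trusted. The present one says how much can be proved about the realized record.

**Where the coefficient comes from.** Set $\omega(1)=1$ and $\omega(-1)=-1/k'$. For integers $0\le j\le k$,
$$\eta\,\mathbf 1\{j\text{ odd}\}\ \ge\ \eta j-\omega(\eta)\,j(j-1).\tag{1}$$
For $\eta=1$ the right side is $j(2-j)$, so equality holds exactly at $j=0,1,2$. For $\eta=-1$, the concave function $j(k'+1-j)/k'$ equals one at $j=1,k'$ and zero at $j=0,k'+1$. This proves (1).

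Now flip a fraction $r/k$ of each block, pairwise independently. Then $\mathbb Ej=r$ and $\mathbb Ej(j-1)=(1-1/k)r^2$, so the right side of (1) has mean $\kappa r(r_*-r)$. Appendix A gives pairwise independent laws supported on the equality cases, so nothing has been lost.

Eigenvalue certificates for planted solutions go back to Boppana (1987). Coja-Oghlan (2006) combines them with exhaustive treatment of small exceptional components. Bounding a predicate by a low-degree polynomial is the method of Allen, O'Donnell and Witmer (2015). Our control of coordinates with small fields follows Soltanalian (2026). For triples, part 2 moves that paper's global SOS barrier, at the same order of degree, into the smallest ball where it can hold.

## 4. What does a longer proof buy?

For $2\le t\le k$ and $\sigma\in[0,1]^k$, consider the $t$-wise independent laws on $\{0,1\}^k$ with means $\sigma$. Let $o_t^-(\sigma)$ and $o_t^+(\sigma)$ be their least and greatest probabilities of odd weight. Define
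$$\Phi_t=(1-q)\,o_t^--q\,o_t^+,\qquad r_t=\inf\{|\sigma|:\sigma\in\Delta\setminus\{0\},\ \Phi_t(\sigma)\le0\}.$$
These quantities do not involve $n$ or $c$.

**Theorem 2 (Degree against radius).** *We have $r_*=r_2<r_3\le\dots\le r_k=\infty$, and $\mu t/20\le r_t<(t+1)/2$ for $t<k$. For fixed $r>0$, the following hold with probability $1-o(1)$ for every optimizer $x$.*

1. *If $3\le t\le k$ and $r<r_t$, then $x$ has an SOS certificate of degree $O(n/d^{2/(t-2)})$ for radius $rn$.*
2. *Suppose $2\le t<k$, $r>r_t$, and $q$ lies outside a finite set depending only on $k$. For some constant $\gamma>0$, proving $J_x+\gamma m\succeq_\ell0$ at radius $rn$ requires $\ell=\Omega(n/(d^{2/(t-1)}\log d))$.*

Thus, for nonexceptional $q$ and noninteger $2/\beta$, degree $n/(\log n)^\beta$ has threshold radius $r_tn$ with $t=\min\{k,2+\lfloor2/\beta\rfloor\}$. Raising the degree from a constant to $n/\log^{2.01}n$ does not change the coefficient. Degree $O(n/\log^2n)$ strictly increases it, and degree $O(n/d^{2/(k-2)})$ proves exact global optimality.

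Kothari, Mori, O'Donnell and Witmer (2017) found the same breakpoints in degree for refuting random constraint satisfaction problems. The closest result to Theorem 2 is that of Chan, d'Orsi and Xu (2026). They show that biased $t$-wise independent laws determine the global SOS value of random instances without literals, up to additive error $\epsilon m$. Such an error cannot exclude an improving flip at any radius. We remove it by joining approximate bounds to the exact inequality behind Theorem 1.

Our approximate bounds use the XOR refutation theorem of Zhu, Ren and Liu (2026). The lower bounds apply the theorem of Kothari et al. (2017). To keep their pseudoexpectation inside the ball, we impose the global constraint through local ones, an idea of Kothari, O'Donnell and Schramm (2019).

## 5. Can another algorithm do better?

We use the following form of the sparse learning parity with noise (LPN) assumption (Alekhnovich, 2003; Applebaum, Barak and Wigderson, 2010). Take $O(N\log N)$ independent uniform triples of $N$ secret uniform bits. Label each triple by its parity, flipped independently with a fixed probability $\varepsilon\in(0,1/2)$. The assumption is that, for every such $\varepsilon$, every polynomial-time algorithm has advantage $o(1)$ in distinguishing these labels from fair bits.

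**Theorem 3 (Sharp thresholds for all efficient certifiers).** *Assume sparse LPN, and let $q$ be rational. For $k=3$ and any power of two $p\ge4$, put*
$$q_p=\frac{3(p-2)}{6p-8}.$$
*A polynomial-time certifier for radius $3n/p$ exists if $q<q_p$, and none exists if $q>q_p$. For every $k\ge3$ and every $q$, none exists for radius $9\mu n$.*

For triples, $q=q_p$ is exactly the equation $r_*=3/p$. Since $r_*>\mu$, the last statement makes Theorem 1 optimal among efficient certifiers within a factor of nine at every order and noise level.

**Hiding the extremal competitor.** Replace each secret variable by $p$ coordinates, one for each possible value in $\mathbb F_2^{\log_2p}$. The hidden flip set consists of the true values. Disagreeing products are built to satisfy a linear equation, so two true values force a third. Agreeing products are built to violate it, so three true values never occur together. Up to the LPN noise, these are the equality cases of (1).

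Passing from variables to their possible values is familiar from the reductions of Feige (2002). Refuting a certifier by an undetectable planted solution is the method of Bandeira, Kunisky and Wein (2020), among others. Here the planted solution meets the certificate with equality, which gives the exact constant.

## 6. Discussion

Readings make the optimum computable, but they do not extend the distance over which it can be certified in the settings above. The test uses no readings, and both lower bounds allow full knowledge of the source.

The results are asymptotic. Because $\hat r$ converges slowly, they give no improved guarantee at the sizes tested by Soltanalian (2026). A factor $\log\log n$ remains in the degree at each step of Theorem 2. It also remains open whether sparse LPN makes $r_*$ sharp at radii and orders other than those in Theorem 3.

## Guide to the proofs

Appendix A analyzes the radii $r_t$. Appendices B and C prove the first parts of Theorems 1 and 2. Appendix D proves both second parts, and Appendix E proves Theorem 3.

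**Notation used in the proofs.** We draw the $m$ addresses independently. A repetition has probability $O(m^2/n^k)=o(1)$, and conditioning on none gives the stated model. Two coordinates are *neighbors* if an observation contains both, and components refer to this adjacency. The field at $v$ is $d_v(x)=\sum_{e\ni v}\eta_e(x)$, and $D_v=d_v(X)$. Put $h=1-2\sqrt{q(1-q)}$ and fix an integer $K\ge2$ with $Kch>1$.

We write $f\succeq_\ell g$ for $f-g\succeq_\ell0$. A nonnegative function of $a$ bits is the square of a polynomial of degree at most $a$. Certificates can be multiplied, and their degrees add.

## A. The critical radii

A *dual pair* consists of multilinear polynomials $P^-,P^+$ of degree at most $t$ with $P^-\le\operatorname{odd}\le P^+$ on $\{0,1\}^k$. Its *value* is the polynomial $Q=(1-q)P^--qP^+$.

By linear programming duality, $o_t^-(\sigma)=\max P^-(\sigma)$ and $o_t^+(\sigma)=\min P^+(\sigma)$. The two feasible polyhedra do not depend on $\sigma$ and contain no line, so the optima occur at their finitely many vertices. Hence there is a finite family $\mathcal Q_t$ of values with
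$$\Phi_t=\max_{Q\in\mathcal Q_t}Q.\tag{2}$$
In particular, $\Phi_t$ is continuous.

Under the product law, odd weight has probability
$$o(\sigma)=\tfrac12\Big(1-\prod_i(1-2\sigma_i)\Big)\ \ge\ \tfrac12\big(1-e^{-2|\sigma|}\big)\ \ge\ \frac{|\sigma|}{1+2|\sigma|}\qquad(\sigma\in\Delta).\tag{3}$$
For the first inequality, either every factor is nonnegative, or exactly one is negative and the product is nonpositive.

**Lemma 4.** *The radii satisfy the inequalities in Theorem 2. If $t<k$ and $r>r_t$, then $\Phi_t$ is negative somewhere on $\Delta_r$, except for finitely many $q$. For $t=2$ there are no exceptions.*

*Proof.* Clearly $\Phi_t$ is nondecreasing in $t$. Averaging (1) gives
$$\Phi_t(\sigma)\ \ge\ \mu|\sigma|-\bar\omega\Big(|\sigma|^2-\sum_i\sigma_i^2\Big)\ \ge\ \kappa|\sigma|(r_*-|\sigma|).\tag{4}$$
Thus $r_t\ge r_*$, and a finite $r_t$ is attained by compactness.

**Equality for pairs.** Let $r\le k/(k-1)$ and $\rho=(1-1/k)r^2\le r$. Define two exchangeable laws by the probabilities of their weights:
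$$\nu_+:\quad \Pr(0)=1-r+\frac\rho2,\quad \Pr(1)=r-\rho,\quad \Pr(2)=\frac\rho2;$$
$$\nu_-:\quad \Pr(0)=1-r+\frac{\rho}{k'},\quad \Pr(1)=r-\frac{\rho}{k'-1},\quad \Pr(k')=\frac{\rho}{k'(k'-1)}.$$
All masses are nonnegative, because $1-r+\rho/k=(1-r/k)(1-r(k-1)/k)\ge0$. Both laws have $\mathbb Ej=r$ and $\mathbb Ej(j-1)=\rho$. They are therefore pairwise independent with means $\sigma=(r/k,\dots,r/k)\in\Delta$.

They attain equality in (1) for $\eta=1$ and $\eta=-1$ respectively, so $\Phi_2(\sigma)=\kappa r(r_*-r)$. Since $\mu<\bar\omega$, we have $r_*<k/(k-1)$. Hence $r_2=r_*$, and $\Phi_2$ takes negative values immediately beyond it.

**The later radii.** Suppose $r_3=r_*$. At a point attaining it, both inequalities in (4) are equalities. Then all $\sigma_i=r_*/k$, and the law attaining $o_3^-$ has no weight above two. This contradicts three-wise independence, so $r_3>r_2$. Also $\Phi_k=\mu\,o$, so (3) gives $r_k=\infty$.

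For $t<k$, give $t+1$ coordinates mean $1/2$ and the others mean zero. The uniform laws on even and on odd strings show that $\Phi_t=-q$ there. By continuity, $r_t<(t+1)/2$.

For the lower estimate, Taylor's theorem for $(1+y)^j$ at $y=-2$ gives
$$\Big|(-1)^j-\sum_{l<t}(-2)^l\binom jl\Big|\le2^t\binom jt .$$
With $r=|\sigma|$, it follows that $o_t^+-o_t^-\le(2r)^t/t!$. If $0<r\le\mu t/20$, then
$$\frac{(2r)^t}{t!}\le\frac{2r}{t}\Big(\frac{2er}{t-1}\Big)^{t-1}\le\frac{2e}{5}\cdot\frac{\mu r}{t}<\frac53\cdot\frac{\mu r}{t}\le\mu\,o(\sigma).$$
Hence $\Phi_t=\mu o_t^+-(1-q)(o_t^+-o_t^-)>0$ at such points.

**Change of sign.** The function $\vartheta(r)=\inf_{\Delta_r\setminus\{0\}}o_t^-/o_t^+$ is nonincreasing, semialgebraic and independent of $q$. It therefore takes only finitely many values on intervals of constancy. We have $\vartheta(r_t)\le q/(1-q)$. Unless $q/(1-q)$ is one of those values, $\vartheta(r)<q/(1-q)$ for every $r>r_t$, which is the claim. ∎

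## B. The exact spectral test

Put $\theta=\lceil d^{3/4}\rceil$ and $\hat r=r_*-2\theta/(\kappa d)$. Partition $V$ into
$$U=\{v:d_v(x)\le\theta\},\qquad A=\{v\notin U:d_v(x)\ge\mu d-\theta\},\qquad B=V\setminus(U\cup A).$$
Let $M(x)$ have zero diagonal and entries $M_{uv}=\sum_{e\ni u,v}\omega(\eta_e(x))$. The test accepts if the following conditions hold.

- **(a)** Every component of $U$ has fewer than $K$ coordinates.
- **(b)** Every $v\notin U$ lies in at most $\theta/12$ observations that meet $U$.
- **(c)** $\kappa d|B|/n\le\theta/12$.
- **(d)** The matrix $(\theta/6)I+(\kappa d/n)\mathbf 1\mathbf 1^\top-M(x)$ is positive semidefinite.
- **(e)** No subset of a component of $U$ is an improving flip.

For rational $q$, these can be checked exactly, in this order, in polynomial time. They are unchanged by reversing two blocks of $x$.

**Lemma 5.** *Let $u$, $w$ and $s_A$ be the restrictions of $s$ to $U$, $V\setminus U$ and $A$. Under (b)–(d),*
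$$J_x(s)\ \succeq_{2k}\ J_x(u)+\frac\theta2|w|+\frac{\kappa d}{n}|s_A|\big(\hat rn-|s_A|\big),\tag{5}$$
*without using any constraint. Under (a)–(e), $J_x\succeq_{2\max(k,K)}0$ at radius $\hat rn$.*

*Proof.* We have
$$\operatorname{odd}(s_e)=\operatorname{odd}(u_e)+\operatorname{odd}(w_e)-2\operatorname{odd}(u_e)\operatorname{odd}(w_e).$$
The product $\operatorname{odd}(u_e)\operatorname{odd}(w_e)$ is at most $|w_e|$, and it vanishes if $e$ misses $U$. Thus (b) gives
$$J_x(s)\succeq_{2k}J_x(u)+J_x(w)-\frac\theta6|w|.$$
Summing (1), and then using (d) and $w_v^2=w_v$, gives
$$J_x(w)\succeq_{2k}\sum_vd_v(x)w_v-w^\top M(x)w\succeq_2\sum_v\Big(d_v(x)-\frac\theta6\Big)w_v-\frac{\kappa d}{n}|w|^2.$$
Moreover,
$$|s_A|^2+2|B||w|-|w|^2=2(|B|-|s_B|)|w|+|s_B|^2\succeq_40.$$
Together with (c), these yield
$$J_x(s)\succeq_{2k}J_x(u)+\sum_{v\notin U}\Big(d_v(x)-\frac\theta2\Big)s_v-\frac{\kappa d}{n}|s_A|^2.$$
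The coefficient of $s_v$ is at least $\theta/2$ on $B$, and at least $\theta/2+\kappa d\hat r$ on $A$. This proves (5).

An observation meets at most one component of $U$. By (a) and (e), $J_x(u)$ is therefore a sum of nonnegative functions of fewer than $K$ bits each. Finally,
$$|s_A|(\hat rn-|s_A|)=|s_A|(\hat rn-|s|)+|s_A|(|s|-|s_A|)\succeq_40.\qquad∎$$

The test is thus sound on every input. Completeness uses the following facts.

**Lemma 6.** *Put $W=\{v:D_v\le2\theta\}$. With probability $1-o(1)$:*

1. *All degrees are $O(d)$, and every pair lies in at most two observations.*
2. *Components of $W$ have fewer than $K$ coordinates, and every coordinate has fewer than $K$ neighbors in $W$.*
3. *Only $o(n\theta/d)$ coordinates have $D_v<\mu d-\theta/2$.*
4. *$\|M(X)-\mathbb EM(X)\|=o(\theta)$.*
5. *$J_X(s)/m=\mu\,o(\bar s)+o(1)$ uniformly in $s$.*

*Proof.* Degrees are binomial with mean $d\ge c\log n$. Their exponential moments show that the maximum is $O(d)$, both in mean and with high probability. Some pair lies in $l$ observations with probability at most $k^2n^2(d/n)^l$. This proves part 1 and shows that the maximum codegree has bounded mean.

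If part 2 fails, there is a sequence of $l\le K$ distinct observations, each after the first meeting an earlier one, whose union contains a $K$-set $Z\subseteq W$. The expected number of connected sequences is at most $m(kKd)^{l-1}=n^{1+o(1)}$. Condition on one, and choose $Z$ in $O(1)$ ways. With $\lambda=\frac12\log\frac{1-q}q$, every other observation independently satisfies
$$\mathbb E\exp(-\lambda\eta_e|e\cap Z|)=1-Kh/n+O(n^{-2}).$$
By Markov's inequality, $\sum_{v\in Z}D_v\le2K\theta$ has conditional probability at most
$$\exp(2\lambda K\theta-Khd+O(1))=n^{-Kch+o(1)}.$$
The union bound tends to zero.

Since $\mathbb ED_v=\mu d$ and $\operatorname{Var}D_v\le d$, the count in part 3 has mean at most $4n/\sqrt d$. Markov's inequality proves that part.

For part 4 we use Bandeira and van Handel (2016, Theorem 1.1). A symmetric $N\times N$ matrix with independent centered Gaussian entries of variances $b_{uv}^2$ has expected norm
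$$O\Big(\max_u\Big(\sum_vb_{uv}^2\Big)^{1/2}+\max_{u,v}|b_{uv}|\sqrt{\log N}\Big).\tag{6}$$
Write $M(X)=\sum_eM_e$. Gaussian symmetrization bounds $\mathbb E\|M(X)-\mathbb EM(X)\|$ by a constant times $\mathbb E\|\sum_eg_eM_e\|$, with independent standard normals $g_e$. Split this matrix according to the $\binom k2$ pairs of blocks. Given the record, each piece has independent entries with variances at most the codegrees. The expected norm is $O(\sqrt d)$ by (6), and part 4 follows.

Part 5 follows from Hoeffding's inequality at deviation $d^{-1/4}$ and a union bound over $2^{kn}$ vectors. ∎

**Proof of Theorem 1, part 1.** Work on the event of Lemma 6. First let $x$ be any assignment that agrees with $X$ outside $W$.

A coordinate lies in at most $2K$ observations containing another member of $W$. Hence $|d_v(x)-D_v|\le4K$ for $v\notin W$. It follows that $U\subseteq W$, which gives (a) and (b). It also follows that $U\cup B$ lies in the set of part 3, which gives (c).

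Split $M(x)-M(X)$ according to $W$ and its complement. Both diagonal blocks have absolute row sums $O(1)$. The off-diagonal block has absolute row sums $O(d)$ and column sums $O(1)$, so its norm is $O(\sqrt d)$. With $\mathbf 1_i$ the indicator of block $i$,
$$\frac{\kappa d}{n}\mathbf 1\mathbf 1^\top-\mathbb EM(X)=\frac{\bar\omega d}{n}\Big(\sum_i\mathbf 1_i\mathbf 1_i^\top-\frac1k\mathbf 1\mathbf 1^\top\Big)$$
is positive semidefinite. Part 4 now gives (d).

Next take an optimizer. After block reversals, it is obtained from $X$ by a flip $s$ with $\bar s\in\Delta$. Since $J_X(s)\le0$, part 5 and (3) give $|s|=o(n)$. The source itself satisfies (a)–(d), so (5) gives $J_X(s)\ge J_X(u)+\theta|w|/2$. Optimality forces $w=0$. The optimizer therefore agrees with $X$ outside $W$ and satisfies (a)–(d). It satisfies (e) because it is optimal. ∎

The proof also shows that, uniformly over optimizers,
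$$|V\setminus A|=o(n),\qquad \#\{e:\eta_e(x)\ne\eta_e\}=o(m).\tag{7}$$

## C. Joining approximate certificates into an exact one

A *pseudoexpectation* of even degree $\ell$ is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $\ell$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le\ell/2$. Let $\|f\|_\ell$ be the maximum of $|\tilde{\mathbb E}f|$ over these functionals on $\{0,1\}^V$. By conic duality, $\|f\|_\ell\pm f\succeq_\ell0$. Monomials in $s$, monomials in $y=1-2s$, and the functions $\operatorname{odd}(s_e)$ have norm at most one.

We use the upper bound in Zhu, Ren and Liu (2026, Theorem 1.1). Fix $t\ge3$ and $0<\varepsilon<1/2$. Take $L\ge CN$ independent uniform $t$-subsets $S_a\subseteq[N]$ and independent fair signs $\varepsilon_a$. With probability $1-e^{-\Omega(L)}$, the function
$$2\varepsilon-\frac1L\sum_a\varepsilon_a\prod_{v\in S_a}y_v$$
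is a sum of squares on $\{\pm1\}^N$ of degree at most $C\max\{1,N(N/L)^{2/(t-2)}\}$. Here $C=C(t,\varepsilon)$.

For a dual pair, define
$$E(s)=\frac1m\sum_{e:\eta_e=1}P^-(s_e)-\frac1m\sum_{e:\eta_e=-1}P^+(s_e).$$

**Lemma 7.** *Fix a dual pair of degree at most $t$, with value $Q$, and fix $\delta>0$. With probability $1-o(1)$, $\|E-Q(\bar s)\|_{\ell_t}\le\delta$. Here $\ell_2=2k$, and $\ell_t=O(n/d^{2/(t-2)})$ for $t\ge3$.*

*Proof.* The function $E$ is an average of $m$ independent random polynomials with mean $Q(\bar s)$. Changing one observation changes the norm by $O(1/m)$. By the bounded differences inequality, it suffices to bound its expectation by $\delta/2$.

Symmetrize, and expand $P^\pm$ in the variables $y$. By Jensen's inequality, adding terms with independent fair signs cannot decrease an expected norm, so we may drop the restrictions on $\eta_e$. It remains to make
$$\mathbb E\Big\|\frac1m\sum_e\varepsilon_e\prod_{i\in I}y_{i,e_i}\Big\|_{\ell_t}\tag{8}$$
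smaller than any prescribed constant, for $|I|\le t$. We may take $|I|=t$, since setting additional blocks to $+1$ preserves pseudoexpectations.

For $t=2$, the norm is at most $n/m$ times the spectral norm of the signed biadjacency matrix. By (6), the expectation is $O(d^{-1/2})$.

For $t\ge3$, apply the quoted theorem to the $N=tn$ coordinates in these blocks, with $L=2t^tm$. A uniform $t$-subset meets every block with probability at least $t^{-t}$. With probability $1-o(1)$ at least $m$ subsets do so, and the first $m$ of them have the law in (8). Jensen's inequality, with the theorem applied to both signs, bounds (8) by $4t^t\varepsilon+o(1)$. Choose $\varepsilon$ small. ∎

**Proof of Theorem 2, part 1.** We may assume $r_*\le r<r_t$. Put $r_0=r_*/2$. Choose $\delta>0$ such that $\Phi_t>2\delta$ on the compact set $\{\sigma\in\Delta_r:|\sigma|\ge r_0/2\}$.

For an optimizer $x$, let $z_i$ be the number of flips in the part of $A$ in block $i$, divided by $n$. Both $z_i$ and $\bar s_i-z_i$ are sums of squares. Hence each linear inequality defining $\Delta_r$ holds for $z$ with a certificate of degree two.

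Define $f_0(z)=\kappa(r_0-|z|)$, and $f_Q=Q-2\delta$ for $Q\in\mathcal Q_t$. For large $n$,
$$J_x/m\succeq_{O(1)}|z|f_0(z),\qquad J_x/m\succeq_{\ell_t}f_Q(z).\tag{9}$$
The first relation follows from (5) and condition (e). For the second, $J_X/m\succeq_{2k}E$ term by term, and Lemma 7 applies. By (7), replacing $J_X/m$ by $J_x/m$ and $Q(\bar s)$ by $Q(z)$ costs $o(1)$ in norm.

We combine these bounds with weights that make the additive errors vanish at $z=0$. By (2), the relatively open sets
$$\{|z|<r_0\},\qquad\{|z|>r_0/2,\ f_Q>0\}\quad(Q\in\mathcal Q_t)$$
cover $\Delta_r$. Take a subordinate continuous partition of unity $\varphi_0,(\varphi_Q)$. Put $g_Q=\varphi_Q/|z|$, extended by zero at the origin, and define
$$\psi=1-|z|\sum_Qg_Q,\qquad G=\psi f_0+\sum_Qg_Qf_Q .$$
On $\Delta_r$ we have $g_Q\ge0$, $\psi=\varphi_0\ge0$ and $G>0$.

Replace each $g_Q$ by $(1-\epsilon)g_Q+\epsilon^2$, and redefine $\psi,G$ by the same formulas. For small $\epsilon$, all these functions are strictly positive. By the Weierstrass theorem, we may then take the $g_Q$ to be polynomials. They do not depend on $n$.

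Handelman (1988) proves that a polynomial strictly positive on a compact polytope with nonempty interior is a nonnegative combination of products of the defining linear inequalities. Thus $g_Q(z)$, $\psi(z)$ and $G(z)$ have certificates of constant degree. The identity
$$\frac{J_x}m=\psi\cdot\Big(\frac{J_x}m-|z|f_0\Big)+\sum_Q|z|\,g_Q\cdot\Big(\frac{J_x}m-f_Q\Big)+|z|\,G$$
and (9) give $J_x\succeq_{\ell_t+O(1)}0$. ∎

## D. A pseudoexpectation inside the ball

We use the main theorem of Kothari et al. (2017, Section 2). Consider a factor graph on $N$ variables over a finite alphabet. Each constraint has arity between $\tau\ge3$ and $K_0$, and carries a $(\tau-1)$-wise uniform law. Let $0<\zeta<1$ and $K_0/\zeta\le S\le N/2$. Suppose that every edge-induced subgraph with $f\le2S$ constraints, each of degree at least $\tau$, satisfies
$$2\,(\#\text{incidences}-\#\text{variables})\le(\tau-\zeta)f.\tag{10}$$
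Then there is a pseudoexpectation of degree $\Omega(\zeta S)$ that assigns zero, for each constraint, to the indicator of leaving the support of its law. Over this alphabet, degree $\ell$ means a sum of functions of at most $\ell$ variables each.

These *violation indicators* equal their squares. By Cauchy–Schwarz, their multiples also have value zero, up to half the degree.

**Proof of the second parts of Theorems 1 and 2.** By Lemma 4 and continuity, there is a dyadic $\sigma$ in the interior of $\Delta_r$ with $\Phi_t(\sigma)<0$. Let $\nu_+$ attain $o_t^-(\sigma)$ and $\nu_-$ attain $o_t^+(\sigma)$. Take a dual pair with $Q(\sigma)=\Phi_t(\sigma)$. Complementary slackness gives
$$P^-=\operatorname{odd}\text{ on }\operatorname{supp}\nu_+,\qquad P^+=\operatorname{odd}\text{ on }\operatorname{supp}\nu_-.\tag{11}$$
Fix a small $\delta>0$ with $\sigma+2\delta\mathbf 1\in\Delta_r$.

**Constraints for the observations.** Choose an alphabet $\Omega=\mathbb F_2^j$ with subsets $\Omega_i$ of density $\sigma_i$. A coordinate $v$ in block $i$ has $s_v=1$ when its symbol lies in $\Omega_i$. Lift $\nu_\pm$ to $\Omega^k$ by drawing each symbol, given its bit, independently and uniformly from $\Omega_i$ or its complement. The lifts are $t$-wise uniform. Give observation $e$ the lift of $\nu_{\eta_e}$.

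**Constraints for the radius.** Let $b$ be a large constant power of two, and let $\pi:\mathbb F_b\to\Omega$ be an $\mathbb F_2$-linear surjection. For a fixed $\xi\in\Omega^{\mathbb F_b}$ and a uniform polynomial $R$ over $\mathbb F_b$ of degree below $t$, the word $(\pi(R(a))+\xi_a)_{a\in\mathbb F_b}$ is $t$-wise uniform.

Take $b$ with $2b^te^{-2\delta^2b}<1$. Hoeffding's inequality for a random $\xi$ then gives, for each $i$, a choice for which every such word has between $(\sigma_i-\delta)b$ and $(\sigma_i+\delta)b$ symbols in $\Omega_i$. Partition each block into fixed cells of size $b$ and at most one smaller cell. Give each full cell a constraint with this law.

**Checking (10).** Put $\tau=t+1$, $\zeta=1/\log d$ and $S=\lfloor c_2n/d^{2/(t-1)}\rfloor$. Expose the $kf$ endpoints of $f\le2S$ specified observations in order. Call an endpoint a *repeat* if its cell has already been met. This has conditional probability at most $bf/n$. The probability that some $f$ observations have more than $(\tau-\zeta)f/2$ repeats is therefore at most
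$$\Big(\frac{em}{f}\Big)^f2^{kf}\Big(\frac{bf}{n}\Big)^{(\tau-\zeta)f/2}\le\Big[C\,d\,(f/n)^{(t-1-\zeta)/2}\Big]^f.$$
Since $d^\zeta=e$, the bracket is at most $1/2$ when $c_2$ is small. It tends to zero for each fixed $f$. The sum over $f$ is thus $o(1)$.

Now take a subgraph with $f_1$ observation constraints and $f_2$ cell constraints, contributing $e_1$ and $e_2$ incidences. Let it have $v$ variables, and let the first $e_1$ incidences reach $v'$ cells. The cells are disjoint, so $v\ge e_2+v'-f_2$. Also, $e_1-v'$ is at most the number of repeats of the $f_1$ observations. Since $\tau-\zeta\ge2$,
$$2(e_1+e_2-v)\le2(e_1-v')+2f_2\le(\tau-\zeta)(f_1+f_2).$$
We obtain a pseudoexpectation $\tilde{\mathbb E}$ of degree $\ell^*=\Omega(n/(d^{2/(t-1)}\log d))$. This is of larger order than $\ell_t$.

**It respects every certificate.** For large $n$, each function $2\delta\pm(\bar s_i-\sigma_i)$ is a sum of functions of single cells, each nonnegative on the allowed words. The slack $\delta$ absorbs the smaller cell. Modulo violation indicators, these functions are therefore sums of squares of constant degree.

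The same holds for $r-|\bar s|$ and $1-\bar s_i-\bar s_j$, because $\sigma+2\delta\mathbf 1\in\Delta_r$. In a term $\Pi p^2$, squared constraints can be absorbed into $p$, leaving boundedly many factors in $\Pi$. Hence
$$f\succeq_\ell0,\quad \ell\le\ell^*/4\quad\Longrightarrow\quad\tilde{\mathbb E}f\ge0.\tag{12}$$

**It improves the score.** Multiply $2\delta\pm(\bar s_i-\sigma_i)$ by a bounded-degree monomial $p=p^2$ in $s$. This gives $|\tilde{\mathbb E}[p(\bar s_i-\sigma_i)]|\le2\delta$. Replacing one factor $\bar s_i$ at a time by $\sigma_i$ yields $\tilde{\mathbb E}Q(\bar s)=Q(\sigma)+O_Q(\delta)$.

By (11), $\tilde{\mathbb E}J_X/m=\tilde{\mathbb E}E$. Lemma 7 and (7) now give, for every optimizer,
$$\tilde{\mathbb E}J_x/m\le\Phi_t(\sigma)+O_Q(\delta)+o(1).$$
Take $\gamma=|\Phi_t(\sigma)|/2$ and $\delta$ small. Then $\tilde{\mathbb E}(J_x+\gamma m)<0$, and (12) excludes the certificate. ∎

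## E. Hiding a better fit

**Proof of Theorem 3.** For $k=3$ we have $r_*=9\mu/(2+4\mu)$. This decreases in $q$ and equals $3/p$ at $q=q_p$.

Suppose $q<q_p$. Given $X$, abstain if a component of $W$ has $K$ or more coordinates, or if $\hat r<3/p$. Otherwise optimize each component exhaustively, with the other signs fixed to $X$. Return the result if it passes the test, and abstain if it does not. Appendix B shows that this is a certifier.

For the converse, let $p=2^j\ge2$ satisfy $r:=3/p>r_*$, and suppose that a polynomial-time certifier for radius $rn$ exists. Put $4\delta=\kappa r(r-r_*)$, and choose the LPN noise so that $j\varepsilon\le\delta/2$.

**Building a record.** Let $\mathbb G=\mathbb F_2^j$ and $n=pN$. Suppose we receive $m$ independent uniform triples $a\in[N]^3$ with labels $y\in\mathbb G$. In the *null* case the labels are uniform. In the *planted* case,
$$y=z_{1,a_1}+z_{2,a_2}+z_{3,a_3}+\text{noise},$$
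with uniform secrets $z_{i,a}\in\mathbb G$ and independent noise of rate $\varepsilon$ in each bit.

Identify each block with $[N]\times\mathbb G$, fix a nonzero $g_0\in\mathbb G$, and draw a uniform source $X$. For each sample, draw $\eta_e$ with $\Pr(\eta_e=-1)=q$ and uniform $g_1,g_2\in\mathbb G$. Set
$$g_3=y+g_1+g_2+g_0\mathbf 1\{\eta_e=1\},\qquad e=\big((a_i,g_i)\big)_{i=1}^3,\qquad Y_e=\eta_eT_e(X).$$
Answer "null" exactly when the addresses are distinct and the certifier returns an $x$ with $\eta_e(x)\ne\eta_e$ on at most $\delta m$ observations.

**The null case.** The addresses are independent, uniform, and independent of the errors. The record therefore has the model law up to total variation $o(1)$. By (7), we answer "null" with probability at least $2/3-o(1)$.

**The planted case.** Let $s$ flip the coordinates $(a,z_{i,a})$ in each block $i$, so that $|s|=rn$. In a noiseless sample, the three elements $g_i+z_{i,a_i}$ are uniform and pairwise independent given $\eta_e$. An endpoint is flipped when its element is zero.

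If $\eta_e=1$, the elements sum to $g_0$, so they are not all zero. If $\eta_e=-1$, they sum to zero, so exactly two zeros are impossible. Thus (1) holds with equality, and the sample contributes $\kappa r(r_*-r)=-4\delta$ to $J_X(s)$ in expectation.

Noise changes this mean by at most $j\varepsilon$. Given the secrets, the samples are independent, so $J_X(s)\le-3\delta m$ with probability $1-o(1)$. Any $x$ that leads to the answer "null" then has $J_x(s)\le-\delta m<0$. By soundness, that answer has probability at most $1/3+o(1)$.

**From vector labels to bits.** Split the variables of a sparse LPN instance on $3N$ bits into three equal parts. With high probability, $O(N\log N)$ equations include $m$ that meet all three parts. Keep the first $m$ of these.

Choose $i\in[j]$ uniformly and use the given labels as bit $i$ of $y$. Generate the earlier bits from fresh secrets and noise, and make the later bits fair. The $j$ hybrid differences telescope. The resulting algorithm has advantage at least $1/(3j)-o(1)$, contradicting the assumption.

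**Other orders and noise levels.** For $k>3$, append independent uniform coordinates in the remaining blocks, and flip none of them. The null record has the model law, and $J_X(s)$ is unchanged. Let $p\ge2$ be the largest power of two with $3/p>9\mu/(2+4\mu)$, which exists because $\mu<1$. Then $3/p\le18\mu/(2+4\mu)\le9\mu$. A certifier for radius $9\mu n$ would also be one for radius $3n/p$, which has been excluded. ∎
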